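\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{A Chord Argument for the Accuracy of Collaborative Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is too large for an edge device can be split into a small local monitor and a bounded negative correction computed on a server. The main theorem of Zhang, Soh, Feng, Zhou and Li states that this split loses no approximation power. Their proof, like the shorter arguments available for neural networks, expands the activation around a point and passes to a scaling limit. We give a proof with neither step. It takes one chord of the activation whose slope is nearly maximal and applies the Lipschitz inequality once from each end. The argument yields the full theorem and works unchanged for every activation that is nonconstant and Lipschitz on some interval. An example shows that continuity and invertibility alone would not suffice.
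\end{abstract}

\section{Introduction}
Remote monitoring often runs on devices that cannot hold an accurate deep model. Zhang, Soh, Feng, Zhou and Li~\cite{source} address this with predictors of the form $u-s\sigma(v)$. The device evaluates a cheap function $u$. When $u$ raises an alarm, a server evaluates a large model $v$, passes it through a fixed positive activation $\sigma$, and subtracts a multiple of the result. The main guarantee for this design, Proposition~1 of~\cite{source}, says that such predictors approximate the target at least as well as the large models do on their own.

The known arguments for this guarantee compare $\sigma$ with a tangent line. They find a point where the derivative is nonzero, expand $\sigma$ there, shrink the input towards that point, and check that the magnified remainder tends to zero uniformly. This suggests a question: \textit{Can the guarantee be obtained without expanding the activation at all?}

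We show that it can, by using a chord. If a function with Lipschitz constant $L$ changes at an average rate close to $L$ between two points, it must keep close to that pace throughout, since it can never make up lost ground. The resulting proof has three features.
\begin{enumerate}
\item Elementary steps: it consists of one choice, made from the definition of the least Lipschitz constant, and two Lipschitz inequalities (Prop~\ref{prop:main}).
\item No remainder: the error is bounded directly by a number that does not depend on the input, so there is no uniform convergence to verify.
\item Weaker hypotheses: $\sigma$ need not be differentiable, monotone or invertible. Some regularity beyond continuity is still necessary (Prop~\ref{prop:limits}).
\end{enumerate}

\paragraph{Related Work}
The proof in~\cite{source} uses Taylor's theorem with a second-order remainder. Its core is the familiar fact that one neuron can approximate the identity. Kidger and Lyons~\cite[Lemma~4.1]{kl} prove that fact with the mean value theorem and a modulus of continuity for $\sigma'$. The simplest versions we know use only the first-order expansion that defines the derivative; see Zhang, Lu and Zhao~\cite[Lemma~15]{zlz} and Petersen and Zech~\cite[Proposition~3.16]{pz}. These already shorten the proof in~\cite{source}, so they are our benchmark in Sec~\ref{sec:summary}. From~\cite{source} we keep the plan of taking a constant monitor and feeding $\sigma$ an affine image of the given model. The choice of the affine map and the error estimate are different.

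The principle that a Lipschitz function is almost affine where it almost attains its Lipschitz constant is not ours. It is classical in the geometry of Banach spaces; see Bates, Johnson, Lindenstrauss, Preiss and Schechtman~\cite[Section~2]{bjlps}. Our contribution is to observe that its elementary one-dimensional case can replace the expansion in the theorem of~\cite{source}. The activation in Prop~\ref{prop:limits} is a variant of a classical singular function, studied for instance by Salem~\cite{salem}. None of these works is invoked in our proofs.

\section{Monitoring with a Decomposed Model}
This section recalls the setting of~\cite{source} and isolates the one property of the activation that we use.

\subsection{Problem Formulation}
Let $\Omega\subset\R^d$ be a bounded set of states and let $f:\Omega\to\R$ be a bounded target, not necessarily continuous. Errors are measured by $\|g\|_\infty=\sup_{x\in\Omega}|g(x)|$. Boundedness of $f$ is implicit in~\cite{source}, whose proof chooses $s$ in terms of $\|f\|_\infty$. Prop~\ref{prop:limits} shows that the theorem is false without it.

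Two nonempty classes $\U,\V\subset C(\Omega)$ describe the models available on the device and on the server. Following~\cite{source}, a class is \emph{linearly closed} if, whenever it contains $g$, it contains $ag+b$ for all $a,b\in\R$. Such a class contains all constants. It need not be closed under sums.

\subsection{Model Decomposition}
The decomposed predictors are
\begin{equation}\label{eq:model}
\hat f=u-s\sigma(w),\qquad u\in\U,\quad w\in\V,\quad s>0 .
\end{equation}
In~\cite{source}, the activation $\sigma:\R\to(0,1)$ is invertible and twice differentiable with bounded second derivative. We need less.

\begin{assumption}\label{ass:lip}
The function $\sigma:\R\to(0,1)$ is nonconstant and Lipschitz on some interval $I$.
\end{assumption}

\noindent\textbf{Remark}: Every activation allowed in~\cite{source} satisfies this with $I=[0,1]$. It is nonconstant there because it is injective. It is Lipschitz there by the mean value theorem, because $\sigma'$ is continuous and hence bounded on $[0,1]$.

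\section{Theoretical Analysis}
We first prove the theorem, then test its hypotheses, and finally compare the proof with the earlier ones.

\subsection{Approximation Error}
By the preceding remark, the following statement contains Proposition~1 of~\cite{source}.

\begin{proposition}\label{prop:main}
Let $f$ be bounded, let $\U$ and $\V$ be linearly closed, and let $\sigma$ satisfy Assumption~\ref{ass:lip}. Then
\begin{equation}\label{eq:main}
\inf_{u\in\U,\,w\in\V,\,s>0}\|f-(u-s\sigma(w))\|_\infty\;\le\;\inf_{v\in\V}\|f-v\|_\infty .
\end{equation}
\end{proposition}

\begin{proof}
Fix $v\in\V$ with $\|f-v\|_\infty<\infty$. As $v$ is bounded, we can write $v=m+R\theta$ with constants $m\in\R$, $R>0$ and a function $\theta:\Omega\to[0,1]$. Let $L>0$ be the least Lipschitz constant of $\sigma$ on $I$. Given $\eta\in(0,1)$, minimality of $L$ provides $p,q\in I$ with
\begin{equation*}
\sigma(p)-\sigma(q)>(1-\eta)L|p-q| .
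\end{equation*}
In~\eqref{eq:model} take
\begin{equation}\label{eq:choice}
s=\frac{R}{L|p-q|},\qquad u=m+s\sigma(p)\in\U,\qquad w=p+(q-p)\theta\in\V .
\end{equation}
At every point of $\Omega$, the value of $w$ lies in $I$, at distance $\theta|p-q|$ from $p$ and $(1-\theta)|p-q|$ from $q$. The Lipschitz inequality, used from $p$ and then from $q$, gives
\begin{align*}
\hat f-m&=s\bigl(\sigma(p)-\sigma(w)\bigr)\le R\theta,\\
\hat f-m&=s\bigl(\sigma(p)-\sigma(q)\bigr)-s\bigl(\sigma(w)-\sigma(q)\bigr)\ge R(1-\eta)-R(1-\theta).
\end{align*}
Thus $v-R\eta\le\hat f\le v$, and so $\|f-\hat f\|_\infty\le\|f-v\|_\infty+R\eta$. Since $\eta$ and $v$ were arbitrary, \eqref{eq:main} follows.
\end{proof}

\noindent\textbf{Remark}: (1) For any distinct $p,q\in I$, the choice~\eqref{eq:choice} and the same two Lipschitz inequalities give
\begin{equation}\label{eq:cert}
0\le v-\hat f\le R-s\bigl(\sigma(p)-\sigma(q)\bigr).
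\end{equation}
Once $L$ is known, two evaluations of $\sigma$ therefore bound the error on all of $\Omega$.

(2) As in~\cite{source}, the monitor built in the proof is constant. The proposition concerns the approximation power of the class~\eqref{eq:model}, and makes no claim about how often the server is called.

\subsection{Role of the Hypotheses}
The proof of the theorem is now complete. The next result shows that neither the boundedness of $f$ nor Assumption~\ref{ass:lip} can simply be deleted.

\begin{proposition}\label{prop:limits}
Inequality~\eqref{eq:main} fails for some linearly closed $\U,\V$ in each of the following cases:
\begin{enumerate}
\item[(a)] for every $\sigma:\R\to(0,1)$, when $f(x)=1/x$ on $\Omega=(0,1)$;
\item[(b)] for a suitable continuous increasing bijection $\sigma:\R\to(0,1)$, when $f(x)=x$ on $\Omega=[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases let $\U$ consist of the constants and let $\V=\{af+b:a,b\in\R\}$, so that the right side of~\eqref{eq:main} is $0$. In case (a) every $\hat f$ is bounded, so the left side is infinite.

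For (b), let $\sigma$ be the distribution function of $N+\sum_{k\ge1}B_k2^{-k}$. Here all the variables are independent, $\Pr(N=n)=2^{-|n|}/3$ for $n\in\mathbb{Z}$, and $B_k\in\{0,1\}$ equals $1$ with probability $2/3$. This law has no atoms and gives positive mass to every nonempty open interval. Hence $\sigma$ is a continuous increasing bijection onto $(0,1)$.

In every dyadic interval $[i2^j,(i+1)2^j]$ with $i,j\in\mathbb{Z}$, one half has at least twice the mass of the other. For $j\le0$ the ratio is exactly $2$. For $j\ge1$ the interval lies on one side of the origin and its halves differ by a shift of $2^{j-1}$ units, so the ratio is $2^{2^{j-1}}\ge2$.

Now let $\hat f(x)=c-s\sigma(ax+b)$ and $\delta=\|f-\hat f\|_\infty$. If $a=0$, then $\delta\ge1/2$. Otherwise the image of $[0,1]$ under $x\mapsto ax+b$ contains a dyadic interval whose length lies in $(|a|/4,|a|/2]$. Its halves pull back to two intervals of a common length $\ell>1/8$. The absolute increments of $\hat f$ over these intervals lie between $\ell-2\delta$ and $\ell+2\delta$, and one is at least twice the other. Therefore $\ell+2\delta\ge2(\ell-2\delta)$, which gives $\delta\ge\ell/6>1/48$.
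\end{proof}

\noindent\textbf{Remark}: The architecture in~\cite{source} is defined for continuous invertible activations, and smoothness is added for the analysis. Props~\ref{prop:main} and~\ref{prop:limits} show that this extra hypothesis can be relaxed but not omitted.

\subsection{Comparison and Practical Implications}\label{sec:summary}
The simplest earlier route to~\eqref{eq:main} that we know, through~\cite{zlz,pz}, selects $z$ with $\sigma'(z)\neq0$ and writes $\sigma(z+h)=\sigma(z)+\sigma'(z)h+o(h)$. It then substitutes $h=-v(x)/(s\sigma'(z))$ and shows that $s$ times the remainder vanishes uniformly in $x$ as $s\to\infty$. That argument is already short, and we do not claim to use fewer lines. The simplification lies in the steps required. The proof of Prop~\ref{prop:main} has no derivative, no remainder and no limit of functions: after the chord is chosen, only arithmetic is left.

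For smooth activations, each route calls on the mean value theorem once beforehand, to find $z$ or to check Assumption~\ref{ass:lip}. For a general Lipschitz activation, the standard way to find $z$ is Lebesgue's differentiation theory, whereas the chord argument needs nothing further. Two common activations illustrate the construction.

\vspace{0.1in}
\noindent\textbf{Piecewise Linear Activations}: If $\sigma$ is affine and nonconstant on an interval, take that interval as $I$. Any $p,q\in I$ with $\sigma(p)>\sigma(q)$ make the right side of~\eqref{eq:cert} zero, so $\hat f=v$ exactly.

\vspace{0.1in}
\noindent\textbf{Logistic Sigmoid}: For $\sigma(t)=1/(1+e^{-t})$ take $I=\R$, so that $L=1/4$. Given $s>0$, the chord with $p=-q=2R/s$ yields this value of $s$ in~\eqref{eq:choice}, and $\sigma(p)-\sigma(q)=\tanh(R/s)$. Since $\tanh y\ge y-y^3/3$ for $y\ge0$, the bound~\eqref{eq:cert} becomes
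\[
0\le v-\hat f\le R-s\tanh(R/s)\le\frac{R^3}{3s^2}.
\]
The general estimate in~\cite{source} has order $1/s$. The tangent method also reaches order $1/s^2$ for this activation, by a third-order expansion at the origin.

\section{Conclusion}
We have shown that the approximation guarantee for collaborative inference follows from one nearly steepest chord and two Lipschitz inequalities. The proof covers every activation admitted in~\cite{source}, extends to all activations that are nonconstant and Lipschitz on an interval, and gives an explicit error bound.

\begin{thebibliography}{9}
\bibitem{bjlps}
S.~Bates, W.~B. Johnson, J.~Lindenstrauss, D.~Preiss and G.~Schechtman.
Affine approximation of Lipschitz functions and nonlinear quotients.
\emph{Geometric and Functional Analysis}, 9:1092--1127, 1999. arXiv:math/9711206.

\bibitem{kl}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
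In \emph{Conference on Learning Theory}, 2020. arXiv:1905.08539.

\bibitem{pz}
P.~Petersen and J.~Zech.
\emph{Mathematical theory of deep learning}.
arXiv:2407.18384, 2024.

\bibitem{salem}
R.~Salem.
On some singular monotonic functions which are strictly increasing.
\emph{Transactions of the American Mathematical Society}, 53:427--439, 1943.

\bibitem{source}
C.~Zhang, Y.~S. Soh, L.~Feng, T.~Zhou and Q.~Li.
Collaborative inference for efficient remote monitoring.
arXiv:2002.04759, 2020.

\bibitem{zlz}
S.~Zhang, J.~Lu and H.~Zhao.
Deep network approximation: Beyond ReLU to diverse activation functions.
arXiv:2307.06555, 2023.
\end{thebibliography}

\end{document}
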